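\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[margin=1in]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\Cminus}{\mathbb C_-}
\newcommand{\ii}{{\rm i}}
\DeclareMathOperator{\Arg}{Arg}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Optimal definiteness tests for the stability\\ of Hermitian matrix polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Hermitian matrix polynomial of degree $d$ and size $n$ is Hurwitz stable if its numerical range lies in the open left half-plane. Noferini and Zhan gave sufficient conditions for this inclusion that can be tested in $O(dn^3)$ operations. For positive definite coefficients and $d\geq3$, we give a condition that is also necessary: the positive definiteness of $2m(d-2)$ real linear combinations of the coefficients, for some $m$. Every $m>\pi/(2\delta)$ works, where $\delta$ is a phase margin of the polynomial. The order $d/\delta$ is optimal in the worst case over all sizes, since for margins $\delta\leq1/10$ more than $d/(44\delta)$ definiteness tests may be needed, however the combinations are chosen. A bisection algorithm finds suitable combinations, with a number of Cholesky decompositions that is larger by a logarithmic factor. We also determine exactly which values of the products of pencil eigenvalues used by Noferini and Zhan imply stability. The resulting closed-form test costs $O(dn^3)$ regardless of the margin. For $d\geq5$ it strictly extends both of their criteria for general degree, one of which needs a correction in a case of equality.
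\end{abstract}

\section{Introduction}\label{sec:intro}

We study the decay of the solutions of
\begin{equation}\label{System}
A_dy^{(d)}(t)+\cdots+A_1y'(t)+A_0y(t)=0,\qquad A_k=A_k^*\in\mathbb C^{n\times n}.
\end{equation}
All of them tend to zero as $t\to+\infty$ if and only if the matrix polynomial
\begin{equation}\label{Poly}
P(\lambda)=A_d\lambda^d+\cdots+A_1\lambda+A_0
\end{equation}
is \emph{Hurwitz stable}, meaning that $\det P(\lambda)$ vanishes only in the open left half-plane $\Cminus$; see, e.g., \cite[Section 2]{NZ}. One can decide this by computing all the eigenvalues of $P(\lambda)$, at a cost of $O(d^2n^3)$ \cite{AMRVW}. For polynomials with Hermitian Markov parameters there are also exact criteria based on block Hankel matrices, whose order grows like $dn$ \cite{NHZ,ZNKH}.

Noferini and Zhan \cite{NZ} proposed cheaper tests that work with $n\times n$ matrices only. Put $p_x(\lambda)=x^*P(\lambda)x$. The numerical range $W(P)$ is the set of all zeros of the polynomials $p_x$ with $x\neq0$ \cite{LR}. It contains the eigenvalues, so
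\begin{equation}\label{NR}
W(P)\subset\Cminus
\end{equation}
implies Hurwitz stability. We call $P(\lambda)$ \emph{positive} if $A_k\succ0$ for all $k$. When $A_d\succ0$, positivity is necessary for \eqref{NR}, and for $d\leq2$ it is sufficient. \emph{Throughout the paper, $P(\lambda)$ is positive and $d\geq3$.} Write $\lambda_{\max}(A,B)$ for the largest eigenvalue of the pencil $A\lambda-B$ with $A\succ0$, and set
\begin{equation}\label{rk}
r_k(P)=\lambda_{\max}(A_k,A_{k-1})\,\lambda_{\max}(A_{k+1},A_{k+2}),\qquad k=1,\dots,d-2.
\end{equation}
The result of \cite{NZ} for general degree, Theorem 4.2 there, derives \eqref{NR} from either of the conditions
\begin{equation}\label{NZcond}
\max_k r_k(P)\leq\frac1{z_0},\qquad\qquad \sum_kr_k(P)<1,
\end{equation}
where $z_0\approx2.1479$ is the positive root of $z^3=(z+1)^2$. (For $d=5$ the first inequality has to be strict; see Example \ref{ex:five}.) These conditions come from scalar criteria of Katkova and Vishnyakova \cite{KV} and of Kleptsyn (see \cite[Section 1]{AGT}), and they cost $O(dn^3)$ to test. They are far from necessary for \eqref{NR}: both fail for $(1+\lambda)^dI$ as soon as $d\geq10$.

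We improve this theorem in the following ways.
\begin{enumerate}
\item We find all the vectors $(r_1(P),\dots,r_{d-2}(P))$ that force stability (Theorem \ref{thm:ratio}). The answer is a list of explicit inequalities, each in at most three consecutive entries. It gives the best test that can be based on the numbers \eqref{rk}, with the same cost as \eqref{NZcond}.
\item We give a necessary and sufficient condition for \eqref{NR} (Theorem \ref{thm:exact}). It consists of $O(d/\delta)$ definiteness tests of size $n$. Here $\pi-\delta$ is the largest angle that the numerical range of a matrix $P(\ii\omega)$ subtends at the origin.
\item We prove that, in the worst case over all sizes $n$, every proof of stability by definiteness tests on linear combinations of the coefficients needs $\Omega(d/\delta)$ tests (Theorem \ref{thm:lower}). In particular, no criterion that uses $O(d)$ such tests, as those of \cite{NZ} do, can characterize \eqref{NR}.
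\item We give an algorithm that, for large enough values of its two parameters, accepts precisely the polynomials satisfying \eqref{NR} (Theorem \ref{thm:alg}). It needs $O(Kd/\delta)$ Cholesky decompositions. The factor $K$ is logarithmic in $d$, in the spread of the coefficients, and in the inverse angular distance of $W(P)$ from the imaginary axis.
\end{enumerate}

Several ingredients have precedents. The idea of deducing scalar stability from groups of adjacent coefficients goes back to Lipatov and Sokolov \cite{LS}, whose conditions read $r_k<0.465$ and $r_k+r_{k+1}<0.89$ in our notation. The scalar sufficiency argument in Section \ref{sec:ratio} is in their spirit, and its version with strict inequalities may be implicit in their work. What we add there is the exact description, with the converse and the cases of equality. That finitely many frequencies can prove the stability of a family of polynomials is the content of Rantzer's finite zero exclusion principle \cite{Ran} and of the finite Nyquist and finite inclusions theorems of Kaminsky and Djaferis \cite{KD,Dja}. The sufficiency half of Theorem \ref{thm:exact} is an instance of the latter. To our knowledge, the bound on the number of frequencies, the matching lower bound and the algorithm are new. The extreme phases that we use are those of a sectorial matrix \cite{WCKQ}. Steering a search with the vector supplied by a failed Cholesky decomposition is a device from the detection of definite pairs \cite{GHT}; see \cite{NV} for the related detection of hyperbolic polynomials.

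Section \ref{sec:prelim} collects notation and two lemmas. Section \ref{sec:ratio} treats the tests based on \eqref{rk}, and Section \ref{sec:exact} contains the characterization of \eqref{NR} and the lower bound. The algorithm is analyzed in Section \ref{sec:comp}. Examples and conclusions follow in Sections \ref{sec:ex} and \ref{sec:conc}.

\section{Preliminaries}\label{sec:prelim}

For $x\neq0$ we write $a_k=x^*A_kx>0$, so that $p_x(\lambda)=\sum_ka_k\lambda^k$. Since $\lambda_{\max}(A,B)$ is the maximum of $x^*Bx/x^*Ax$, the numbers
\begin{equation}\label{alphabeta}
\alpha_k=\lambda_{\max}(A_k,A_{k-1}),\qquad \beta_k=\frac1{\lambda_{\max}(A_{k-1},A_k)},\qquad k=1,\dots,d,
\end{equation}
are the largest and the smallest value of $a_{k-1}/a_k$. Hence
\begin{equation}\label{uk}
u_k:=\frac{a_{k-1}a_{k+2}}{a_ka_{k+1}}\leq\frac{\alpha_k}{\beta_{k+2}}=r_k(P),\qquad k=1,\dots,d-2.
\end{equation}
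We call $u_1,\dots,u_{d-2}$ the \emph{ratios} of the scalar polynomial $\sum_ka_k\lambda^k$. By the Enestr\"om--Kakeya theorem, the moduli of its zeros lie between the smallest and the largest of the quotients $a_{k-1}/a_k$. Therefore
\begin{equation}\label{EK}
\rho:=\min_k\beta_k\leq|\mu|\leq\max_k\alpha_k=:R\qquad\text{for all }\mu\in W(P).
\end{equation}
We denote by $\Arg$ the principal argument. Recall the argument principle for a polynomial $p$ of degree $d$ with no zeros on the imaginary axis and $d_+$ zeros to its right: as $\omega$ runs over $\mathbb R$, a continuous argument of $p(\ii\omega)$ increases by $(d-2d_+)\pi$.

The first lemma is a form of the finite Nyquist theorem \cite{KD,Dja}. We include a proof.

\begin{lemma}\label{lem:nyquist}
Let $p(\lambda)=\sum_{k=0}^da_k\lambda^k$ have positive coefficients, and let $0<\omega_1\leq\dots\leq\omega_N$. Suppose that $p(\ii\omega_j)\neq0$ has an argument $\vartheta_j$ for $j=1,\dots,N$ such that, with $\vartheta_0=0$ and $\vartheta_{N+1}=d\pi/2$,
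\[
|\vartheta_{j+1}-\vartheta_j|<\pi,\qquad j=0,\dots,N.
\]
Then $p$ is Hurwitz stable.
\end{lemma}

\begin{proof}
If $\omega_j=\omega_{j+1}$ then $\vartheta_j=\vartheta_{j+1}$, so we may assume that the $\omega_j$ are distinct. Put $\omega_0=0$, $\omega_{N+1}=+\infty$, $\omega_{-j}=-\omega_j$ and $\vartheta_{-j}=-\vartheta_j$. Let $f(\omega)=p(\ii\omega)$, and for $\theta\in\mathbb R$ consider the real polynomial
\[
h_\theta(\omega)=\im\big(e^{-\ii\theta}f(\omega)\big)=\sum_{k=0}^da_k\sin(k\pi/2-\theta)\,\omega^k .
\]
Its degree is $d$ if $\sin(d\pi/2-\theta)\neq0$, and $d-1$ otherwise. In both cases the degree equals the number of points of $\theta+\pi\mathbb Z$ in $(-d\pi/2,d\pi/2)$. The sign of $h_\theta$ at $\omega_j$ is that of $\sin(\vartheta_j-\theta)$. This also holds at $\pm\infty$ whenever the sine is nonzero.

For each such point $\ell\in\theta+\pi\mathbb Z$, take the least $j$ with $\vartheta_j\geq\ell$. Then
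\[
\ell-\pi<\vartheta_{j-1}<\ell\leq\vartheta_j<\ell+\pi,
\]
and $\vartheta_j>\ell$ if $j=N+1$. So $h_\theta$ has a real zero in $(\omega_{j-1},\omega_j]$. Different points $\ell$ give different indices $j$, because $\vartheta_j-\vartheta_{j-1}<\pi$. Thus, for every $\theta$, all the zeros of $h_\theta$ are real and simple.

It follows that $f(\omega)$ and $f'(\omega)$ never lie on a common line $e^{\ii\theta}\mathbb R$. Hence $\im(f'\overline f)$ has no real zeros, and it is positive because its value at $0$ is $a_0a_1$. So $f$ has no real zeros and its argument is strictly increasing. Since some $h_\theta$ has $d$ real zeros, the total increase $(d-2d_+)\pi$ exceeds $(d-1)\pi$. Therefore $d_+=0$.
\end{proof}

Assume now that \eqref{NR} holds. The \emph{phase} of $p_x$ is the continuous argument $\varphi_x(\omega)$ of $p_x(\ii\omega)$ on $[0,\infty)$ with $\varphi_x(0)=0$. Let $\varphi_+(\omega)$ and $\varphi_-(\omega)$ be its maximum and its minimum over the unit vectors $x$. We define the \emph{phase margin} and the \emph{angular margin} of $P(\lambda)$ by
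\[
\delta=\delta(P)=\pi-\sup_{\omega\geq0}\big(\varphi_+(\omega)-\varphi_-(\omega)\big),\qquad
\zeta=\zeta(P)=\frac\pi2-\max_{\mu\in W(P)}|\Arg(-\mu)|.
\]
The set $W(P)$ is compact, so $0<\zeta\leq\pi/2$.

\begin{lemma}\label{lem:phase}
Suppose that \eqref{NR} holds.
\begin{enumerate}
\item For all $x\neq0$ and $\omega>0$ we have $0<\omega\varphi_x'(\omega)\leq d/\sin\zeta$.
\item The functions $\varphi_\pm$ are continuous and strictly increasing from $0$ to $d\pi/2$. Moreover, $\varphi_+(\rho/d)\leq\pi/2$ and $\varphi_-(dR)\geq(d-1)\pi/2$.
\item We have $\zeta\leq\delta\leq\pi$. In particular, $\delta>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mu_1,\dots,\mu_d$ be the zeros of $p_x$.
\begin{enumerate}
\item We have $\varphi_x'(\omega)=\sum_l\re\,(\ii\omega-\mu_l)^{-1}$. Each term is positive, and $|\ii\omega-\mu_l|\geq\omega\sin\zeta$.

\item The function $\varphi_x(\omega)=\int_0^\omega\re\big(p_x'(\ii t)/p_x(\ii t)\big)\,dt$ is jointly continuous in $x$ and $\omega$. Compactness of the unit sphere and item 1 give continuity and strict monotonicity of $\varphi_\pm$. By \eqref{EK},
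\begin{align*}
\varphi_x(\omega)&=\sum_l\Arg\Big(1-\frac{\ii\omega}{\mu_l}\Big)\leq d\arcsin\frac\omega\rho&&(\omega<\rho),\\
\frac{d\pi}2-\varphi_x(\omega)&=-\sum_l\Arg\Big(1-\frac{\mu_l}{\ii\omega}\Big)\leq d\arcsin\frac R\omega&&(\omega>R).
\end{align*}
The remaining claims follow, since $d\arcsin(1/d)\leq\pi/2$.

\item Fix unit vectors $x,y$. The sector $|\Arg\lambda|<\pi/2+\zeta$ does not meet $W(P)$. For $\lambda$ in this sector, the numerical range of the matrix $P(\lambda)$ is convex, contains $p_x(\lambda)$ and $p_y(\lambda)$, and omits $0$. So $p_x(\lambda)/p_y(\lambda)\notin(-\infty,0]$. Hence $v=\Arg(p_x/p_y)$ is harmonic in the sector, satisfies $|v|<\pi$, and vanishes on the positive real axis. Let $\pi/2<\kappa<\pi/2+\zeta$. The maximum principle for bounded harmonic functions of $\log\lambda$ in the strip $0\leq\im\log\lambda\leq\kappa$ gives $v(\lambda)\leq\pi\Arg(\lambda)/\kappa$ there. Since $v(\ii\omega)=\varphi_x(\omega)-\varphi_y(\omega)$, letting $\kappa\to\pi/2+\zeta$ yields
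\[
\delta\geq\pi-\frac{\pi^2}{\pi+2\zeta}=\frac{2\pi\zeta}{\pi+2\zeta}\geq\zeta .
\]
The bound $\delta\leq\pi$ is clear.\qedhere
\end{enumerate}
\end{proof}

The phase margin can be much larger than the angular margin. For instance, $\delta=\pi$ if $P(\lambda)$ is a stable scalar polynomial times a positive definite matrix, however close to the axis its zeros are.

\section{The best sufficient condition based on coefficient ratios}\label{sec:ratio}

We first determine how much the numbers \eqref{rk} can tell about stability.

\begin{theorem}\label{thm:ratio}
Let $d\geq3$, let $r_1,\dots,r_{d-2}>0$, and put $r_0=r_{d-1}=0$. The following statements are equivalent.
\begin{enumerate}
\item Every positive matrix polynomial of degree $d$, of any size, with $r_k(P)=r_k$ for all $k$ is Hurwitz stable.
\item Every positive matrix polynomial of degree $d$, of any size, with $r_k(P)\leq r_k$ for all $k$ satisfies \eqref{NR}.
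\item For $k=1,\dots,d-2$ we have $r_k<1$ and
\begin{equation}\label{local}
r_k\,(1-r_{k-1}r_{k+1})^2\leq(1-r_{k-1})(1-r_{k+1}),
\end{equation}
and \eqref{local} is strict when $(d,k)$ is one of $(3,1)$, $(4,1)$, $(4,2)$, $(5,2)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Item 2 clearly implies item 1. Note that the four exceptional pairs are those with $k\leq2$ and $d\leq k+3$.

\emph{Item 3 implies item 2.} By \eqref{uk}, it suffices to prove that a scalar polynomial $p=\sum_ja_j\lambda^j$ with positive coefficients and ratios $u_k\leq r_k$ is Hurwitz stable. We shall find $\omega_1<\dots<\omega_{d-2}$ such that $p(\ii\omega_k)$ has an argument in $(k\pi/2,(k+1)\pi/2)$. Lemma \ref{lem:nyquist} then applies.

For $k=1,\dots,d-2$ define
\[
y_k=\frac{1-r_{k+1}}{1-r_{k-1}r_{k+1}},\qquad t_k=\frac{1-r_{k-1}}{1-r_{k-1}r_{k+1}} .
\]
These numbers lie in $(0,1]$ and satisfy
\begin{equation}\label{yt}
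y_k+t_kr_{k+1}=1,\qquad t_k+y_kr_{k-1}=1 .
\end{equation}
Inequality \eqref{local} says that $r_k\leq y_kt_k$. By \eqref{yt}, $t_k=1$ only for $k=1$, and $y_k=1$ only for $k=d-2$. Thus $t_jy_{j+1}<1$ for $1\leq j\leq d-3$ if $d\geq5$. We claim that also
\begin{equation}\label{disc}
4r_jr_{j+1}<1\qquad(1\leq j\leq d-3,\ d\geq5).
\end{equation}
Indeed, \eqref{yt} gives $r_jr_{j+1}\leq y_j\cdot t_jr_{j+1}\leq1/4$ and $r_jr_{j+1}\leq t_{j+1}\cdot y_{j+1}r_j\leq1/4$. If $r_jr_{j+1}=1/4$, then $t_jr_{j+1}=y_{j+1}r_j=1/2$. Multiplying these gives $t_jy_{j+1}=1$, a contradiction.

Put $b_j=a_j/a_{j+2}$. Since $u_k=b_{k-1}/b_k<1$, we have $b_0<\dots<b_{d-2}$. Let
\[
\kappa_k=\sqrt{\frac{u_k}{y_kt_k}}\leq1,\qquad \omega_k^2=\kappa_kt_kb_k=\frac{b_{k-1}}{\kappa_ky_k}\in[b_{k-1},b_k].
\]
Then $\omega_k^2/\omega_{k+1}^2=\kappa_k\kappa_{k+1}t_ky_{k+1}<1$, where for $d=4$ we use $\kappa_1<1$. So the $\omega_k$ are strictly increasing.

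Fix $k$. Let $T_j=a_j\omega^j$, with $T_j=0$ for $j<0$ and $j>d$. Then $p(\ii\omega)=\ii^k(X+\ii Y)$, where
\begin{align*}
X&=(T_k-T_{k-2}-T_{k+2})+(T_{k-4}-T_{k-6}+\cdots)+(T_{k+4}-T_{k+6}+\cdots),\\
Y&=(T_{k+1}-T_{k-1}-T_{k+3})+(T_{k-3}-T_{k-5}+\cdots)+(T_{k+5}-T_{k+7}+\cdots).
\end{align*}
We need $X,Y>0$. Take $\omega=\omega_k$ and put $u_0=u_{d-1}=0$. From $T_{j+2}/T_j=\omega^2/b_j$ and \eqref{yt} we get
\begin{align*}
T_k-T_{k-2}-T_{k+2}&=T_k\big(1-\kappa_k(y_ku_{k-1}+t_k)\big)\geq(1-\kappa_k)T_k,\\
T_{k+1}-T_{k-1}-T_{k+3}&=T_{k+1}\big(1-\kappa_k(y_k+t_ku_{k+1})\big)\geq(1-\kappa_k)T_{k+1}.
\end{align*}
Each of the other four brackets is an alternating sum whose nonzero terms strictly decrease in modulus, because $b_{k-1}\leq\omega_k^2\leq b_k$. It is therefore positive unless all its terms vanish. So $X,Y\geq0$, and both are positive if $\kappa_k<1$.

Suppose that $\kappa_k=1$. Then \eqref{local} is an equality, so $k\geq3$ or $d\geq k+4$; in particular, $d\geq5$. By the preceding paragraph, $X=0$ is possible only if $k=3$ and $d\leq6$, and then $Y>0$. Likewise, $Y=0$ is possible only if $k\leq2$ and $d=k+4$, and then $X>0$. In either case the vanishing quantity, as a function of $\omega$, equals
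\[
\omega^{j-1}\big(-a_{j-1}+a_{j+1}\omega^2-a_{j+3}\omega^4\big)
\]
for some $1\leq j\leq d-3$. The quadratic in $\omega^2$ has discriminant $a_{j+1}^2(1-4u_ju_{j+1})$, which is positive by \eqref{disc}. So it changes sign at $\omega_k$. An arbitrarily small change of $\omega_k$ makes both $X$ and $Y$ positive and preserves the order of the frequencies.

\emph{Item 1 implies item 3.} Suppose that item 3 fails. We first construct a scalar polynomial $p$ of degree $d$ with positive coefficients and ratios $u_k\leq r_k$ that is not Hurwitz stable. For polynomials with positive coefficients of degree $3$, $4$ and $5$, the penultimate Hurwitz determinant \cite[Chapter XV]{Gan} is a positive multiple of, respectively,
\begin{equation}\label{hurdet}
1-u_1,\qquad1-u_1-u_2,\qquad(1-u_1)(1-u_3)-u_2(1-u_1u_3)^2 .
\end{equation}
For the last formula, divide $(a_1a_2-a_0a_3)(a_3a_4-a_2a_5)-(a_1a_4-a_0a_5)^2$ by $a_1a_2a_3a_4$. The determinant is positive for a Hurwitz stable polynomial. If it is negative, then there is a zero with positive real part, since otherwise the polynomial would be the limit of its stable shifts $\lambda\mapsto\lambda+\varepsilon$.

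Any positive numbers occur as the ratios of a polynomial with positive coefficients. If \eqref{local} is not strict for an exceptional pair, take $p$ with ratios $r_1,\dots,r_{d-2}$; by \eqref{hurdet} it is not Hurwitz stable. This covers $d=3$.

In the remaining cases $d\geq4$, and we choose a block $a_e\lambda^e+\dots+a_f\lambda^f$, with $0\leq e<f\leq d$, whose ratios $u_{e+1},\dots,u_{f-2}$ equal $r_{e+1},\dots,r_{f-2}$. If some $r_k\geq1$, choose a block with $f-e=4$ whose two ratios are $r_k$ and one of its neighbors. If \eqref{local} is violated at $k$, choose $e=\max\{0,k-2\}$ and $f=\min\{d,k+3\}$. By \eqref{hurdet}, the block has a zero with positive real part. Now choose positive numbers $a_{f+1},\dots,a_d$ and $a_{e-1},\dots,a_0$ one at a time, in this order. Each creates one new ratio, which is proportional to it. If each is small enough, then all ratios satisfy $u_k\leq r_k$, and by Rouch\'e's theorem a zero with positive real part persists. This gives $p$.

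Finally, let $z_k=a_{k-1}/a_k$ be the quotients of $p$. Let $\tilde p$ be the monic polynomial with quotients $\tilde z_k=r_kz_{k+2}$ for $k\leq d-2$ and $\tilde z_k=z_k$ for $k=d-1,d$. Since $u_k=z_k/z_{k+2}\leq r_k$, we have $\tilde z_k\geq z_k$. So $P=\diag(p,\tilde p)$ has $\alpha_k=\tilde z_k$, $\beta_k=z_k$ and $r_k(P)=r_k$. It is not Hurwitz stable, and item 1 fails.
\end{proof}

\begin{remark}\label{rem:contains}
Theorem \ref{thm:ratio} contains every valid criterion that depends only on the numbers \eqref{rk}. The conditions \eqref{NZcond} can also be checked directly. If $\sum_kr_k<1$, then $r_k<1-r_{k-1}-r_{k+1}\leq(1-r_{k-1})(1-r_{k+1})$, so \eqref{local} is strict. If all the $r_k$ equal $r$ and $d\geq4$, then \eqref{local} reads $2r\leq1$ at both ends. In between it reads $r(1+r)^2\leq1$, that is, $r\leq1/z_0$. By item 2, the admissible vectors remain admissible when their entries decrease. This recovers the first condition in \eqref{NZcond}, with strict inequality when $d=5$.
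\end{remark}

\section{A necessary and sufficient condition for a stable numerical range}\label{sec:exact}

To go past Theorem \ref{thm:ratio} we need more information about $P(\lambda)$. We use the Hermitian matrices
\[
H_\theta(\omega)=\sum_{k=0}^d\sin(k\pi/2-\theta)\,\omega^kA_k,\qquad\text{for which}\qquad x^*H_\theta(\omega)x=\im\big(e^{-\ii\theta}p_x(\ii\omega)\big).
\]

\begin{definition}\label{def:cert}
Let $m\geq1$ be an integer, and put $\gamma=\pi/(2m)$ and $N=m(d-2)$. A \emph{certificate of order $m$} for $P(\lambda)$ is a list $0<\omega_1\leq\dots\leq\omega_N$ such that
\begin{equation}\label{cert}
H_{(j-1)\gamma}(\omega_j)\succ0\quad\text{and}\quad H_{j\gamma}(\omega_j)\succ0,\qquad j=1,\dots,N.
\end{equation}
\end{definition}

The two inequalities in \eqref{cert} say that, for all $x\neq0$, the number $p_x(\ii\omega_j)$ is nonzero and has an argument in the interval
\[
J_j=\big(j\gamma,\ (j-1)\gamma+\pi\big).
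\]
This interval has length $\pi-\gamma$ and midpoint $c_j=(j-\frac12)\gamma+\pi/2$. Note that $N\gamma+\pi=d\pi/2$, so $\pi/2<c_j<(d-1)\pi/2$.

\begin{theorem}\label{thm:exact}
Let $P(\lambda)$ be positive, of degree $d\geq3$. Then $W(P)\subset\Cminus$ if and only if $P(\lambda)$ has a certificate of some order. In that case the system \eqref{System} is asymptotically stable, and $P(\lambda)$ has a certificate of every order $m>\pi/(2\delta(P))$.
\end{theorem}

\begin{proof}
Suppose that a certificate exists. Fix $x\neq0$, and let $\vartheta_j\in J_j$ be an argument of $p_x(\ii\omega_j)$. For $1\leq j<N$, both $\vartheta_j$ and $\vartheta_{j+1}$ lie in $(j\gamma,j\gamma+\pi)$. Moreover, both $\vartheta_1$ and $d\pi/2-\vartheta_N$ lie in $(\gamma,\pi)$. By Lemma \ref{lem:nyquist}, $p_x$ is Hurwitz stable. This proves \eqref{NR}, and with it the stability of \eqref{System}.

Conversely, assume \eqref{NR}, and let $m>\pi/(2\delta)$, that is, $\gamma<\delta$. By Lemma \ref{lem:phase}, such integers $m$ exist, and $(\varphi_++\varphi_-)/2$ increases continuously and strictly from $0$ to $d\pi/2$. Let $\omega_j^\circ$ be the point where it takes the value $c_j$. These points are increasing in $j$, and for every $x\neq0$,
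\begin{equation}\label{centre}
|\varphi_x(\omega_j^\circ)-c_j|\leq\frac{\pi-\delta}2<\frac{\pi-\gamma}2 .
\end{equation}
So $\varphi_x(\omega_j^\circ)\in J_j$, and the $\omega_j^\circ$ form a certificate.
\end{proof}

\begin{remark}
For $d=3$, a certificate of order $1$ is a number $\omega>0$ with $A_1\succ\omega^2A_3$ and $\omega^2A_2\succ A_0$. It exists if and only if $\lambda_{\max}(A_1,A_3)\lambda_{\max}(A_2,A_0)<1$, which is item 1 of \cite[Corollary 3.6]{NZ}. All the conditions for asymptotic stability in \cite{NZ} imply \eqref{NR}. Hence, for positive definite coefficients and $d\geq3$, they are all covered by Theorem \ref{thm:exact}.
\end{remark}

By a \emph{definiteness test} we mean an inequality of one of the forms
\[
\sum_{k=0}^d\eta_kA_k\succ0,\qquad\sum_{k=0}^d\eta_kA_k\succeq0,\qquad\eta_0,\dots,\eta_d\in\mathbb R.
\]
Theorem \ref{thm:exact} proves stability with at most $(3+\pi/\delta)d$ such tests, including the $d+1$ tests for positivity. We now show that this order cannot be improved, even if the numbers $\eta_k$ are chosen with full knowledge of $P(\lambda)$.

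\begin{theorem}\label{thm:lower}
Let $d\geq3$ and $0<\varepsilon\leq1/10$. There is a real diagonal positive matrix polynomial $P(\lambda)$ of degree $d$, with $W(P)\subset\Cminus$ and $\delta(P)\geq\varepsilon$, that has the following property. For any collection of at most $d/(44\varepsilon)$ definiteness tests that $P(\lambda)$ passes, there is a scalar polynomial $p$ of degree $d$ with positive coefficients such that $P(\lambda)\oplus p(\lambda)$ passes all of them and is not Hurwitz stable.
\end{theorem}

\begin{proof}
We construct many polynomials with zeros on the imaginary axis, in such a way that the sums of any two of them generate a stable cone.

For $1\leq\tau<2$ put
\[
c=\frac{\tau(3-\tau)}{3\tau-1},\qquad f_\tau(\lambda)=\frac{(\lambda^2+\tau)(\lambda+c)}{(1+\lambda)^3}.
\]
The inequalities $(5\tau+1)(2-\tau)\geq0$ and $(\tau-1)^3\geq0$ give $2/5\leq c\leq1/\tau$. With $s=\omega^2$, the choice of $c$ yields
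\[
\re\big[(c+\ii\omega)(1-\ii\omega)^3\big]=c+(3-3c)s-s^2=(\tau-s)(s+c/\tau).
\]
Therefore
\[
\re f_\tau(\ii\omega)=\frac{(\tau-s)^2(s+c/\tau)}{(1+s)^3},\qquad|f_\tau(\ii\omega)|^2=\frac{(\tau-s)^2(s+c^2)}{(1+s)^3}.
\]
Since $c/\tau\geq c^2$, $s+c^2\geq c^2(1+s)$ and $1+s\leq\tau+s$, we obtain
\begin{equation}\label{ftau}
\re f_\tau(\ii\omega)\geq|f_\tau(\ii\omega)|^2,\qquad|f_\tau(\ii\omega)|\geq\frac25\,\frac{|\tau-s|}{\tau+s}.
\end{equation}

Let $g=\lfloor d/3\rfloor\geq d/5$, and define
\[
q(\lambda)=(1+\lambda)^{d-3g}\prod_{\nu=0}^{g-1}(1+2^{-\nu/2}\lambda)^3,\qquad M=\Big\lceil\frac{g\log2}{6\varepsilon}\Big\rceil .
\]
Then $M\geq2$ and $M>d/(44\varepsilon)$. For $l=0,\dots,M-1$, the number $\sigma_l=e^{6\varepsilon l}$ lies in $[1,2^g)$. Write $\sigma_l=2^\nu\tau$ with $\nu\in\{0,\dots,g-1\}$ and $1\leq\tau<2$, and set
\[
F_l(\lambda)=f_\tau(2^{-\nu/2}\lambda),\qquad q_l(\lambda)=q(\lambda)F_l(\lambda).
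\]
Each $q_l$ is a polynomial of degree $d$ with positive coefficients, and it vanishes at $\ii\sqrt{\sigma_l}$. By \eqref{ftau}, for $\omega>0$,
\[
\re F_l(\ii\omega)\geq|F_l(\ii\omega)|^2,\qquad|F_l(\ii\omega)|\geq\frac25\tanh\Big(\frac12\Big|\log\frac{\sigma_l}{\omega^2}\Big|\Big).
\]
Let $l\neq l'$. The function $\tanh$ is increasing and subadditive on $[0,\infty)$, and $\tanh z\geq z-z^3/3$ there. So at every point $\ii\omega$,
\[
|F_l|+|F_{l'}|\geq\frac25\tanh(3\varepsilon)\geq\varepsilon,\qquad
\re(F_l+F_{l'})\geq\frac12\big(|F_l|+|F_{l'}|\big)^2\geq\frac\varepsilon2\,|F_l+F_{l'}| .
\]
Hence $F_l(\ii\omega)+F_{l'}(\ii\omega)$ lies in the convex cone $S=\{z\neq0:|\Arg z|\leq(\pi-\varepsilon)/2\}$.

Let $P(\lambda)$ be the diagonal matrix with entries $q_l+q_{l'}$ for $0\leq l<l'<M$. For $x\neq0$ we have $p_x(\ii\omega)/q(\ii\omega)\in S$ for all $\omega>0$. By symmetry and positivity of the coefficients, the same holds for all real $\omega$, and the quotient has a positive limit at $\pm\infty$. By the argument principle, $p_x$ is Hurwitz stable, as $q$ is. Its phase differs from that of $q$ by at most $(\pi-\varepsilon)/2$. Thus \eqref{NR} holds and $\delta(P)\geq\varepsilon$.

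Consider a definiteness test passed by $P(\lambda)$, and let $\ell$ be the linear functional $\sum_ka_k\lambda^k\mapsto\sum_k\eta_ka_k$. Then the sums $\ell(q_l)+\ell(q_{l'})$ with $l\neq l'$ are all positive if the test is strict, and all nonnegative otherwise. So at most one of the $q_l$ fails the test. Given fewer than $M$ tests, some $q_l$ passes all of them, and we take $p=q_l$.
\end{proof}

\begin{remark}
Theorem \ref{thm:lower} also applies to eigenvalues of pencils. Let $A\succ0$ and $B$ be real linear combinations of the coefficients, and let $t=\lambda_{\max}(A,B)$. If $P\oplus p$ passes the two tests $A\succ0$ and $tA-B\succeq0$, then the corresponding eigenvalue for $P\oplus p$ is again $t$. So $d/(88\varepsilon)$ such eigenvalues cannot distinguish $P$ from an unstable polynomial. The sizes can be made equal by repeating a diagonal entry of $P$. The size $M(M-1)/2$ grows with $d/\varepsilon$, and we claim no lower bound for fixed $n$.
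\end{remark}

\section{Computational aspects}\label{sec:comp}

We work in exact arithmetic. As in \cite{NZ}, we count $O(n^3)$ operations for a Cholesky decomposition or an extreme eigenvalue of a definite pencil. The test of Theorem \ref{thm:ratio} then costs $O(dn^3)$.

To use Theorem \ref{thm:exact} we must find the frequencies. Algorithm \ref{alg} does so by bisection on $\log\omega$, in an interval of length
\[
L=\log(d^2R/\rho).
\]
If the Cholesky decomposition of a Hermitian matrix $H$ meets a nonpositive pivot, then one triangular solve gives a vector $x\neq0$ for which $x^*Hx$ equals that pivot. Comparing $p_x$ with a fixed scalar polynomial tells us in which direction to continue.

\begin{algorithm}[ht]
\caption{Search for a certificate}\label{alg}
\begin{algorithmic}[1]
\REQUIRE A positive $P(\lambda)$ of degree $d\geq3$, and integers $m,K\geq1$.
\STATE Compute $\rho$ and $R$ from \eqref{alphabeta} and \eqref{EK}. Set $\gamma=\pi/(2m)$ and $N=m(d-2)$.
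\STATE Compute the zeros of the $(1,1)$ entry $q$ of $P(\lambda)$. If $q$ is not Hurwitz stable, return \emph{not certified}. Otherwise let $\psi$ be its phase.
\FOR{$j=1,\dots,N$}
\STATE $\underline\omega\gets\rho/d$, \ $\overline\omega\gets dR$
\WHILE{$\omega_j$ is unassigned and fewer than $K$ rounds have been made for this $j$}
\STATE $\omega\gets\sqrt{\underline\omega\,\overline\omega}$
\IF{$\psi(\omega)\leq j\gamma$}
\STATE $\underline\omega\gets\omega$
\ELSIF{$\psi(\omega)\geq(j-1)\gamma+\pi$}
\STATE $\overline\omega\gets\omega$
\ELSIF{the Cholesky decompositions of $H_{(j-1)\gamma}(\omega)$ and $H_{j\gamma}(\omega)$ succeed}
\STATE $\omega_j\gets\omega$
\ELSE
\STATE Take $x\neq0$ with $x^*Hx\leq0$, where $H$ is a matrix that failed.
\STATE If $\im\big(p_x(\ii\omega)\overline{q(\ii\omega)}\big)<0$, set $\underline\omega\gets\omega$. Otherwise set $\overline\omega\gets\omega$.
\ENDIF
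\ENDWHILE
\ENDFOR
\STATE Return \emph{stable} if all $\omega_j$ are assigned and $\omega_1\leq\dots\leq\omega_N$. Otherwise return \emph{not certified}.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
Let $P(\lambda)$ be positive, of degree $d\geq3$ and size $n$.
\begin{enumerate}
\item Algorithm \ref{alg} computes $2d$ extreme eigenvalues and at most $2m(d-2)K$ Cholesky decompositions, all of size $n$. Apart from finding the zeros of one scalar polynomial, it costs $O\big(mKd\,(n^3+dn^2)\big)$ operations.
\item If it returns \emph{stable}, then $W(P)\subset\Cminus$.
\item If $W(P)\subset\Cminus$, then it returns \emph{stable} whenever
\[
m\geq\frac\pi\delta\qquad\text{and}\qquad K>\log_2\frac{4dL}{\delta\sin\zeta}.
\]
In particular, with $K=\lceil\log_2(dLm^2)\rceil$, it returns \emph{stable} whenever $W(P)\subset\Cminus$ and $\zeta\geq\pi/m$.
\end{enumerate}
\end{theorem}

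\begin{proof}
Forming $H_\theta(\omega)$ and evaluating $p_x(\ii\omega)$ cost $O(dn^2)$, and evaluating $\psi$ costs $O(d)$. This gives item 1. Item 2 follows from Theorem \ref{thm:exact}.

For item 3, note that $q$ is Hurwitz stable and $\gamma\leq\delta/2$. Define $l_j$ and $h_j$ by $\varphi_-(l_j)=j\gamma$ and $\varphi_+(h_j)=(j-1)\gamma+\pi$. By Lemma \ref{lem:phase}, both sequences are well defined and increasing. All the phases $\varphi_x(\omega)$ lie in $J_j$ if and only if $l_j<\omega<h_j$. By \eqref{centre}, $l_j<\omega_j^\circ<h_j$.

We claim that a round of the algorithm raises $\underline\omega$ if $\omega\leq l_j$, lowers $\overline\omega$ if $\omega\geq h_j$, and assigns $\omega_j$ otherwise. These three cases are mutually exclusive, so it suffices to check that each action implies the corresponding case. If $\psi(\omega)\leq j\gamma$, then $\omega\leq l_j$, because $\psi$ is one of the $\varphi_x$. Likewise, $\psi(\omega)\geq(j-1)\gamma+\pi$ implies $\omega\geq h_j$. Suppose now that $\psi(\omega)\in J_j$, and recall that $|\varphi_x(\omega)-\psi(\omega)|<\pi$ for all $x\neq0$.
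\begin{itemize}
\item If both decompositions succeed, then every $\varphi_x(\omega)$ lies in $J_j+2\pi\mathbb Z$. The other translates of $J_j$ are at distance more than $\pi$ from $J_j$. So $\varphi_x(\omega)\in J_j$ for all $x$, and $l_j<\omega<h_j$.
\item If one fails, then the vector $x$ found satisfies $\varphi_x(\omega)\notin J_j$. The sign of $\im\big(p_x(\ii\omega)\overline{q(\ii\omega)}\big)$ is that of $\varphi_x(\omega)-\psi(\omega)$. If it is negative, then $\varphi_x(\omega)\leq j\gamma$, so $\omega\leq l_j$. Otherwise $\varphi_x(\omega)\geq(j-1)\gamma+\pi$, so $\omega\geq h_j$.
\end{itemize}
This proves the claim.

By item 2 of Lemma \ref{lem:phase}, the initial interval $[\underline\omega,\overline\omega]$ contains $\omega_j^\circ$. By the claim, so do all the later ones. Hence the point examined in round $K$, if that round is reached, satisfies
\[
|\log(\omega/\omega_j^\circ)|\leq2^{-K}L<\frac{\delta\sin\zeta}{4d}.
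\]
By item 1 of Lemma \ref{lem:phase}, every phase then differs from its value at $\omega_j^\circ$ by less than $\delta/4$. By \eqref{centre}, that value lies in $J_j$, at distance at least $(\delta-\gamma)/2\geq\delta/4$ from its endpoints. So $\omega_j$ is assigned within $K$ rounds.

The searches for $j$ and $j+1$ examine the same points until they first take different actions. If this never happens, then $\omega_j=\omega_{j+1}$. If it happens at $\omega$, then $l_j<l_{j+1}$ and $h_j<h_{j+1}$ show that search $j$ stops or moves down, while search $j+1$ stops or moves up. So $\omega_j\leq\omega\leq\omega_{j+1}$, and the algorithm returns \emph{stable}.

Finally, suppose that $\zeta\geq\pi/m$. Then $\delta\geq\zeta\geq\pi/m$ by Lemma \ref{lem:phase}, and $4/(\delta\sin\zeta)\leq2\pi/\zeta^2<m^2$. This gives the last statement.
\end{proof}

The margins need not be known in advance. With $K=\lceil\log_2(dLm^2)\rceil$, each run either proves \eqref{NR} or proves that $W(P)$ is not contained in the sector $|\Arg(-\lambda)|\leq\pi/2-\pi/m$. Running the algorithm for $m=2,4,8,\dots$ certifies every positive polynomial that satisfies \eqref{NR} after finitely many runs.

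\begin{remark}
If \eqref{NR} holds and $\delta>\pi/2$, no search with matrices is needed. Take $m>\pi/(4\delta-2\pi)$, and solve the scalar equations $\psi(\omega_j)=c_j$. Then $|\varphi_x(\omega_j)-c_j|\leq\pi-\delta<(\pi-\gamma)/2$, so the $\omega_j$ form a certificate. For $\delta>3\pi/4$ this takes only $2(d-2)$ Cholesky decompositions.
\end{remark}

\subsection{Comparison with earlier methods}

For $d\leq n$ and $m=\lceil\pi/\delta\rceil$, Algorithm \ref{alg} costs $O(Kdn^3/\delta)$. This exceeds the cost of \eqref{NZcond} by the factor $K/\delta$, and in exchange the algorithm recognizes all of \eqref{NR}. Theorem \ref{thm:lower} shows that the factor $1/\delta$ is unavoidable for methods based on definiteness tests. Compared with the $O(d^2n^3)$ eigensolver of \cite{AMRVW}, our bound is smaller when $K/\delta$ is small relative to $d$. For low degree and a small margin, the eigensolver has the better bound. It also handles stable polynomials that violate \eqref{NR}.

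\subsection{Comparison between the new tests}

There is a test that lies between Theorem \ref{thm:ratio} and Algorithm \ref{alg}. It uses the $2d$ eigenvalues \eqref{alphabeta} individually, and needs no further work with $n\times n$ matrices. Let $D(\lambda)=\sum_kD_k\lambda^k$ be the diagonal matrix polynomial of size $2^d$ whose entries are the monic polynomials with $a_{k-1}/a_k\in\{\beta_k,\alpha_k\}$ for all $k$.

\begin{proposition}\label{prop:box}
All the positive matrix polynomials of degree $d$, of any size, that have the same numbers \eqref{alphabeta} as $P(\lambda)$ are Hurwitz stable if and only if $W(D)\subset\Cminus$. Algorithm \ref{alg} can be run on $D(\lambda)$ in $O(mKd^2)$ operations, apart from finding the zeros of one scalar polynomial.
\end{proposition}

\begin{proof}
Let $\mathcal B$ be the set of monic polynomials of degree $d$ with $\beta_ka_k\leq a_{k-1}\leq\alpha_ka_k$ for all $k$. It is convex, and the coefficients of its members are affine in each quotient $z_k=a_{k-1}/a_k$. So $\mathcal B$ is the convex hull of the diagonal entries of $D(\lambda)$. Hence $W(D)\subset\Cminus$ if and only if all the members of $\mathcal B$ are Hurwitz stable. In that case, every positive polynomial with the given numbers \eqref{alphabeta} satisfies \eqref{NR}, since its polynomials $p_x/a_d$ lie in $\mathcal B$. If instead some $p\in\mathcal B$ is not Hurwitz stable, let $p_\alpha$ and $p_\beta$ be the members with $z_k=\alpha_k$ and $z_k=\beta_k$ for all $k$. Then $\diag(p,p_\alpha,p_\beta)$ has the given numbers \eqref{alphabeta} and is not Hurwitz stable.

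For the second claim, write $\sum_k\eta_ka_k=\eta_d+z_d\big(\eta_{d-1}+z_{d-1}(\cdots+z_1\eta_0)\big)$. This shows that the smallest diagonal entry of $\sum_k\eta_kD_k$ is the last term of the recursion
\[
v_0=\eta_0,\qquad v_k=\eta_k+\min\{\beta_kv_{k-1},\alpha_kv_{k-1}\},\qquad k=1,\dots,d.
\]
The minimizing choices identify that entry. So each Cholesky decomposition, together with the choice of $x$, can be replaced by $O(d)$ operations.
\end{proof}

This test costs $O(dn^3+mKd^2)$ plus the scalar root finding, with $m$ and $K$ governed by the margins of $D(\lambda)$. A natural order is to try Theorem \ref{thm:ratio} first, then Proposition \ref{prop:box}, and then Algorithm \ref{alg} on $P(\lambda)$ itself. For large enough $m$ and $K$, each of these accepts all the polynomials that the previous one accepts.

\section{Examples}\label{sec:ex}

The following examples can be checked by hand. We have not run timing experiments.

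\begin{example}
Let $d\geq5$, and let the numbers $r_k(P)$ alternate between $4/5$ and $1/10$. Both conditions in \eqref{NZcond} fail, and so do those of Lipatov and Sokolov. The inequalities \eqref{local} reduce to
\[
\tfrac45+\tfrac1{10}<1,\qquad\tfrac45\big(1+\tfrac1{10}\big)^2<1,\qquad\tfrac1{10}\big(1+\tfrac45\big)^2<1 .
\]
So Theorem \ref{thm:ratio} proves stability.
\end{example}

\begin{example}\label{ex:five}
Let $r=1/z_0$, so that $r(1+r)^2=1$. All three ratios of
\[
p(\lambda)=1+\lambda+\lambda^2+r\lambda^3+r^2\lambda^4+r^4\lambda^5
\]
equal $r$. Its even and odd parts both vanish at $\lambda^2=-(1+r)/r$, so $p$ has zeros on the imaginary axis. Thus the non-strict inequality in item 1 of \cite[Theorem 4.2]{NZ} is not sufficient for $d=5$. By Remark \ref{rem:contains}, it is sufficient for every other degree.
\end{example}

\begin{example}
For $P(\lambda)=(1+\lambda)^dI$ we have
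\[
r_k(P)=\frac{k(d-k-1)}{(k+2)(d-k+1)} .
\]
For $d=10$ this gives $r_3=9/20$ and $r_4=r_5=10/21$. These values increase with $d$, so both conditions in \eqref{NZcond} fail for all $d\geq10$. For $d=10$ and $k=4$, the two sides of \eqref{local} are $0.293\ldots$ and $0.288\ldots$, so no test based on the numbers \eqref{rk} accepts this polynomial. On the other hand, Proposition \ref{prop:box} applies for every $d$. Moreover, the frequencies
\[
\omega_j=\tan\frac{(2j+1)\pi}{4d},\qquad j=1,\dots,d-2,
\]
form a certificate of order $1$, since $(1+\ii\omega_j)^d$ has the argument $c_j$. They remain a certificate for every positive $\widetilde P(\lambda)$ of degree $d$ with
\[
\big\|\widetilde P(\ii\omega_j)-(1+\ii\omega_j)^dI\big\|_2<\frac{|1+\ii\omega_j|^d}{\sqrt2},\qquad j=1,\dots,d-2 .
\]
\end{example}

\section{Conclusions}\label{sec:conc}

For positive definite coefficients, stability of the numerical range can be certified by $O(d/\delta)$ definiteness tests of size $n$, and this order is optimal in the worst case. Such a certificate can be found at a logarithmic extra cost. Among the tests based on the products \eqref{rk}, the best one is given by \eqref{local}. We have not treated singular leading coefficients or rounding errors, and we do not know whether the logarithmic factor in Theorem \ref{thm:alg} can be removed in general.

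\begin{thebibliography}{99}

\bibitem{AGT} M. Adm, J. Garloff, and M. Tyaglov, \emph{Total nonnegativity of finite Hurwitz matrices and root location of polynomials}, J. Math. Anal. Appl., 467 (2018), pp. 148--170.

\bibitem{AMRVW} J. Aurentz, T. Mach, L. Robol, R. Vandebril, and D. S. Watkins, \emph{Fast and backward stable computation of eigenvalues and eigenvectors of matrix polynomials}, Math. Comp., 88 (2019), pp. 313--347.

\bibitem{Dja} T. E. Djaferis, \emph{The finite inclusions theorem: a tool for robust design}, Kybernetika, 34 (1998), pp. 625--634.

\bibitem{Gan} F. R. Gantmacher, \emph{The Theory of Matrices}, vol. 2, Chelsea, New York, 1959.

\bibitem{GHT} C.-H. Guo, N. J. Higham, and F. Tisseur, \emph{An improved arc algorithm for detecting definite Hermitian pairs}, SIAM J. Matrix Anal. Appl., 31 (2009), pp. 1131--1151.

\bibitem{KD} R. D. Kaminsky and T. E. Djaferis, \emph{The finite inclusions theorem}, IEEE Trans. Automat. Control, 40 (1995), pp. 549--551.

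\bibitem{KV} O. M. Katkova and A. M. Vishnyakova, \emph{A sufficient condition for a polynomial to be stable}, J. Math. Anal. Appl., 347 (2008), pp. 81--89.

\bibitem{LR} C.-K. Li and L. Rodman, \emph{Numerical range of matrix polynomials}, SIAM J. Matrix Anal. Appl., 15 (1994), pp. 1256--1265.

\bibitem{LS} A. V. Lipatov and N. I. Sokolov, \emph{On some sufficient conditions for stability and instability of linear continuous stationary systems}, Avtomat. i Telemekh., no. 9 (1978), pp. 30--37; English translation in Autom. Remote Control, 39 (1979), pp. 1285--1291.

\bibitem{NHZ} Z. Ni, Y. Hu, and X. Zhan, \emph{A generalized Hurwitz stability criterion via rectangular block Hankel matrices for nonmonic matrix polynomials}, arXiv:2508.14376, 2025.

\bibitem{NV} V. Niendorf and H. Voss, \emph{Detecting hyperbolic and definite matrix polynomials}, Linear Algebra Appl., 432 (2010), pp. 1017--1035.

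\bibitem{NZ} V. Noferini and X. Zhan, \emph{Fast stability tests for Hermitian matrix polynomials}, arXiv:2607.15636, 2026.

\bibitem{Ran} A. Rantzer, \emph{A finite zero exclusion principle}, in Control of Uncertain Systems, D. Hinrichsen and B. M\aa rtensson, eds., Birkh\"auser, Boston, 1990, pp. 239--245.

\bibitem{WCKQ} D. Wang, W. Chen, S. Z. Khong, and L. Qiu, \emph{On the phases of a complex matrix}, Linear Algebra Appl., 593 (2020), pp. 152--179.

\bibitem{ZNKH} X. Zhan, Z. Ni, Y. Ke, and Y. Hu, \emph{Stability characterizations of regular matrix polynomials via finite Hankel matrices}, arXiv:2612.21743, 2026.

\end{thebibliography}

\end{document}
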